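\documentclass[aip,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MM}{\mathbf{M}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp stability threshold and subcritical topological chaos in lattices of random neural modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $m$ modules of $n$ tanh neurons on a $d$-dimensional torus, with independent centered Gaussian connections inside each module and between neighboring modules. Mean-field theory predicts convergence to zero when the disorder $\sigma$ is smaller than $1$. We fix $\sigma<1$, let $n,m\to\infty$ with $n^{-1}\log m\to\alpha<\infty$, and determine when this prediction holds. There is a rate $I(\sigma)$, given by a variational formula, such that the nonlinear network, started from a Gaussian initial condition independent of the connections, converges to zero with probability tending to one if $\alpha<I(\sigma)$, and with probability tending to zero if $\alpha>I(\sigma)$. If $\alpha>3I(\sigma)$, then with high probability the topological entropy of the flow is positive, and exponentially large in $n$. The chaotic sets are not shown to be attracting. For $d\le3$ the rate vanishes like $(1-\sigma)^{2-d/2}$, so every $\alpha>0$ produces topological chaos below $\sigma=1$. For $d\ge4$ it stays bounded away from zero.
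\end{abstract}

\maketitle

{\bf A finite random neural network can be active at a level of disorder for which an infinite one is silent. In a single large network this is a rare accident. In a tissue made of many modules, accidents of this kind must happen somewhere, and they can involve several neighboring modules at once. For Gaussian networks on a lattice we compute the exponential cost of the cheapest accident, and we prove that this cost decides whether a random initial state dies out. It gives the minimal size, logarithmic in the total number of neurons, that modules need in order to keep the tissue silent. When the modules are more than three times smaller, but still of logarithmic size, the dynamics contains chaotic invariant sets. Below four dimensions the minimal module size, measured in units of this logarithm, diverges as the disorder approaches its critical value. From four dimensions on it remains bounded.}

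\section{Introduction}

The random neural network of Sompolinsky, Crisanti and Sommers \cite{SCS} passes from rest to chaos, in the limit of infinite size, when the disorder $\sigma$ crosses $1$. Wainrib and Garc\'ia del Molino \cite{WG} observed numerically that finite networks oscillate or behave chaotically below this value, most often at an intermediate size. They proved the corresponding statement for the linear instability of complex Ginibre matrices. They closed by suggesting that, in a network built from many random clusters, the cluster size should control the appearance of complex dynamics. The present article proves such a statement.

Let $\Lambda=(\Z/L\Z)^d$, let $m=L^d$, and place $n$ neurons at each site, so that there are $N=nm$ neurons. Fix $0<\nu<1/(2d)$. On $\Lambda$, and also on $\Z^d$, put $P_{aa}=1-2d\nu$, $P_{ab}=\nu$ for neighbors, and $P_{ab}=0$ otherwise. The activity $x_a\in\R^n$ of module $a$ obeys
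\begin{equation}\label{model}
\frac{dx_a}{dt}=-x_a+\sum_{b\in\Lambda}J_{ab}\,\phi(x_b),
\end{equation}
where $\phi=\tanh$ acts on each coordinate. The entries of the $n\times n$ blocks $J_{ab}$ are independent real centered Gaussians of variance $\sigma^2P_{ab}/n$. Throughout, $d$, $\nu$ and $\sigma\in(0,1)$ are fixed, and
\begin{equation}\label{regime}
n\to\infty,\qquad L\to\infty,\qquad n^{-1}\log m\to\alpha\in[0,\infty).
\end{equation}

For a fixed number of modules, the mean-field theory of Aljadeff, Stern and Sharpee \cite{ASS} places the transition at $\sigma=1$. The closest rigorous results concern the linearization at zero. For one module, the fluctuations of the rightmost eigenvalue \cite{CESX} and its large deviations \cite{Garcia,XZ} are known. For variances that are all of the same order, the spectral radius was located by Alt, Erd\H os and Kr\"uger \cite{AEK}. For sparse profiles such as ours, Han \cite{Han} proved that the spectral radius is at most $\sigma+o(1)$ when $n\gg\log N$. He also gave an explicit tail bound, and showed with uncoupled blocks that the logarithm is necessary. Local eigenvalue statistics of block band matrices are studied in \cite{Han2}. These results do not locate the edge for coupled modules of size $n\asymp\log N$, and they do not address the nonlinear flow. In physics, activity caused by rare regions is known as a Griffiths phase \cite{Griffiths}, and it has been proposed as a mechanism for extended criticality in the brain \cite{MM}.

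Our aim is to find the exact threshold for the nonlinear system \eqref{model} with a random initial condition, and to show that complex dynamics appears below $\sigma=1$. In \textbf{section II} we state the threshold theorem and prove its upper bounds, using Gaussian conditioning along an iteration as in \cite{Bolt,BM}. In \textbf{section III} we prove the matching lower bounds by constructing localized unstable modes. For this we count invariant subspaces, in the spirit of \cite{EKS,Edelman}. In \textbf{section IV} we obtain positive topological entropy. The idea of realizing a prescribed flow on a slow manifold of a neural network is taken from Vakulenko \cite{Vak}. In \textbf{section V} we analyze the threshold near $\sigma=1$, where our variational problem becomes the optimal fluctuation problem of disordered semiconductors \cite{HL,ZL}. \textbf{Section VI} discusses the results and their limits.

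\section{Probability of activity}

We write $|\cdot|$ for Euclidean norms and the associated operator norms, and $\rho$ for the spectral radius. We put
\[
\|x\|=\max_a|x_a|,\qquad \|Y\|=\max_a\sum_b|Y_{ab}| .
\]
Distances on the lattice are graph distances. The constants $c,C>0$ do not depend on $n$ or $L$, and ``with high probability'' means with probability tending to one.

Let $\kappa(t)=\frac12(t-1-\log t)$. For a finite cube $B\subset\Z^d$ and $t\in[1,\infty)^B$, let $tP_B$ be the matrix $(t_aP_{ab})_{a,b\in B}$. Define
\begin{equation}\label{rate}
I(\sigma)=\inf\Big\{\sum_{a\in B}\kappa(t_a)\;:\;B\text{ a cube},\ t\in[1,\infty)^B,\ \sigma^2\rho(tP_B)\ge1\Big\}.
\end{equation}
Let $x(0)$ be a standard Gaussian vector independent of $J$, and let $q_n$ be the probability that $x(t)$ does not converge to zero as $t\to\infty$.

\begin{theorem}\label{T1}
Let $0<\sigma<1$ and assume \eqref{regime}.

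(i) If $\alpha<I(\sigma)$, then $n^{-1}\log q_n\to\alpha-I(\sigma)$. The same holds for the probability that $J$ has an eigenvalue with real part larger than $1$.

(ii) If $\alpha>I(\sigma)$, then $q_n\to1$. The number $N_+$ of eigenvalues of $J$ with real part larger than $1$ satisfies $n^{-1}\log N_+\to\alpha-I(\sigma)$ in probability.
\end{theorem}

Heuristically, a trajectory visits only $o(n)$ directions before its fate is decided. In those directions, module $a$ multiplies squared norms by at most $\sigma^2t_a$, where $t_a$ is typically close to $1$ and a larger value has probability about $e^{-n\kappa(t_a)}$. Formula \eqref{rate} is the cost of the cheapest profile that sustains itself. There are $e^{\alpha n+o(n)}$ places where it may occur.

We first rewrite \eqref{rate}. Set $V_a=1-1/t_a$ and, for finitely supported $g:\Z^d\to\R$,
\[
H_\sigma(g)=|g|^2-\sigma^2\langle g,Pg\rangle=(1-\sigma^2)|g|^2+\sigma^2\nu|\nabla g|^2,
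\]
where $|\nabla g|^2$ is the sum of $(g_a-g_b)^2$ over edges. The number $\rho(tP_B)$ is the maximum of $\langle g,Pg\rangle/\langle g,t^{-1}g\rangle$ over nonzero $g\ge0$ supported in $B$. Hence $I(\sigma)$ is the infimum of $\sum_a\tilde\kappa(V_a)$ over finitely supported $V:\Z^d\to[0,1)$ such that
\begin{equation}\label{schr}
\sum_aV_ag_a^2\ge H_\sigma(g)\quad\text{for some finitely supported }g\ge0,\ g\ne0 .
\end{equation}
Here $\tilde\kappa(V)=\frac12\sum_{j\ge2}(1-1/j)V^j\ge V^2/4$.

\begin{lemma}\label{Lrate}
The function $I$ is finite, positive, continuous and strictly decreasing on $(0,1)$, and it tends to infinity at $0$.
\end{lemma}

\begin{proof}
A one-site cube gives $I<\infty$. Every admissible profile has $\max t_a\ge\sigma^{-2}$, so $I(\sigma)\ge\kappa(\sigma^{-2})$. For $\sigma<\sigma'$ and $g\ge0$ we have $P_{00}|g|^2\le\langle g,Pg\rangle\le|g|^2$. Therefore
\[
H_{\sigma'}\le(1-\eta)H_\sigma,\qquad H_\sigma\le(1+\eta')H_{\sigma'},
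\]
with $\eta=(\sigma'^2-\sigma^2)P_{00}$ and $\eta'=(\sigma'^2-\sigma^2)/(1-\sigma'^2)$. Multiplying $V$ by $1-\eta$ gives $I(\sigma')\le(1-\eta)^2I(\sigma)$. Nearly optimal $V$ are bounded away from $1$, locally uniformly in the disorder. Multiplying them by $1+\eta'$ gives $I(\sigma)\le(1+O(\eta'))I(\sigma')$.
\end{proof}

Call random vectors $u^1,\dots,u^\ell\in\R^N$ \emph{adapted} if each $u^j$ is a measurable function of $Ju^1,\dots,Ju^{j-1}$ and of one random variable independent of $J$.

\begin{lemma}\label{Lquery}
For $0<\beta<I(\sigma)$ there are $\delta>0$ and $C$ with the following property. Let $u^1,\dots,u^\ell$ be adapted, with $\ell=o(n)$. Outside an event of probability at most $me^{-\beta n+o(n)}$, there are weights $1\le\omega_a\le C$ such that the norm $\|x\|_\omega=\max_a|x_a|/\sqrt{\omega_a}$ satisfies
\[
\|Ju\|_\omega\le(1-\delta)\|u\|_\omega\qquad\text{for all }u\in\operatorname{span}(u^1,\dots,u^\ell).
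\]
\end{lemma}

\begin{proof}
Write $(Ju)_a=\sigma G_a\hat u_a$, where $\hat u_a=(\sqrt{P_{ab}}\,u_b)_{b:P_{ab}>0}$. The $G_a$ are independent $n\times(2d+1)n$ matrices with i.i.d.\ $\mathcal N(0,1/n)$ entries. At step $j$ choose, for each $a$, a unit vector $e_a^j$ orthogonal to the earlier ones, such that $\hat u_a^j\in\operatorname{span}(e_a^1,\dots,e_a^j)$. Then reveal all the vectors $G_ae_a^j$. They determine $Ju^j$, together with those revealed before. The new directions depend only on what is already known, and each $G_a$ is still an independent Gaussian matrix on the unexplored directions. So the revealed vectors are i.i.d.\ over all pairs $(a,j)$.

Let $T_a$ be the larger of $1$ and the squared norm of the $n\times\ell$ matrix $(G_ae_a^j)_{j}$. The $T_a$ are independent, and for $u$ in the span,
\begin{equation}\label{gain}
|(Ju)_a|^2\le\sigma^2T_a\sum_bP_{ab}|u_b|^2 .
\end{equation}
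The unit sphere of $\R^\ell$ has nets of any fixed mesh with $e^{o(n)}$ points, and $\P[\chi_n^2\ge nt]\le e^{-n\kappa(t)}$ for $t\ge1$. Hence $\P[\kappa(T_a)\ge y]\le e^{-ny+o(n)}$ for each fixed $y\ge0$.

Choose $\sigma'\in(\sigma,1)$ with $I(\sigma')>\beta$, and a large integer $s$. Discretizing the values of $\kappa(T_a)$ and using independence, we see that outside probability $me^{-\beta n+o(n)}$ every cube $B$ of side $s$ has $\sum_B\kappa(T_a)\le\beta$. Then $T_a\le C$ for all $a$, and $\rho(TP_B)<\sigma'^{-2}$ by \eqref{rate}.

Let $A=T^{1/2}PT^{1/2}$ on $\Lambda$, with Perron vector $f\ge0$. Sum the inequalities $\langle f1_B,Af1_B\rangle\le\sigma'^{-2}|f1_B|^2$ over all cubes of side $s$. Each site lies in $s^d$ cubes and each edge in $(s-1)s^{d-1}$ cubes, so $(1-1/s)|A|\le\sigma'^{-2}$. For $s$ large this gives $\sigma^2|A|\le1-c$. The matrix $(\sigma^2TP)^j$ thus has entries at most $C(1-c)^j$, and at most $(2j+1)^d$ nonzero entries in each row. The vector $\omega=\sum_{j\ge0}(\sigma^2TP)^j\mathbf 1$ satisfies $1\le\omega\le C$ and
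\[
\sigma^2TP\omega=\omega-\mathbf 1\le(1-1/C)\,\omega .
\]
With \eqref{gain} this proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T1}]
Fix $0<\beta<I(\sigma)$. In Steps 1 and 2 we discard events of probability $me^{-\beta n+o(n)}$. By Gaussian tail bounds we may assume $\|J\|\le K$ and $\|x(0)\|\le K\sqrt n$, for a large constant $K$.

\emph{Step 1: a ball of polynomial radius is attracted to zero.} Apply Lemma \ref{Lquery} to $x(0),Jx(0),\dots,J^{\ell-1}x(0)$, with $\ell=\lceil A\log n\rceil$. It gives
\[
\|J^\ell x(0)\|\le b:=C\sqrt n\,(1-\delta)^\ell .
\]
If some row of $J^\ell$ has Euclidean norm above $2b$, this inequality fails with conditional probability at least $1/2$, since $x(0)$ is an independent Gaussian vector. At the cost of doubling the discarded probability, all rows therefore have norm at most $2b$. For a large constant $A$,
\begin{equation}\label{power}
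\|J^\ell\|\le2b\sqrt n\,(2\ell+1)^{d/2}\le(1-\delta/2)^\ell .
\end{equation}
Consequently $\rho(J)<1$, $\|J^j\|\le n^C(1-\delta/2)^j$ for all $j$, and $\|e^{t(J-1)}\|\le n^Ce^{-\delta t/2}$. Since $\|\phi(x)-x\|\le\|x\|^3$, Duhamel's formula shows that a ball $\|x\|\le n^{-C_1}$ lies in the basin of zero.

\emph{Step 2: the trajectory reaches this ball.} Fix an integer $r$, and put $\tau=A'\log n$ and $h=n^{-3/4}$. We construct an approximate solution $y$ on $[0,\tau]$, with $y(0)=x(0)$, in steps of length $h$. On $[t_0,t_0+h]$, let $\tilde x$ solve \eqref{model} with $\tilde x(t_0)=y(t_0)$. Let $u(t)$ be the Taylor polynomial of degree $r-1$ of $\phi(\tilde x(t))$ at $t_0$, and solve $y'=-y+Ju$.

We have $\tilde x^{(j+1)}=-\tilde x^{(j)}+J\,\phi(\tilde x)^{(j)}$, and $\phi(\tilde x)^{(j)}$ is a function of $\tilde x,\dots,\tilde x^{(j)}$. The Taylor coefficients, listed in order, are therefore adapted. There are $r\lceil\tau/h\rceil=o(n)$ of them, and $u(t)$ lies in their span.

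Suppose $\|y(t_0)\|\le2K\sqrt n$. Since $|\phi|\le1$, the same bound holds for $\tilde x$ at later times. All derivatives of $\phi$ are bounded, and $\|\cdot\|$ is submultiplicative for coordinatewise products. The chain rule and induction give $\|\tilde x^{(j)}\|+\|\phi(\tilde x)^{(j)}\|\le C_jn^{j/2}$ for $j\ge1$. Thus $\|u-\phi(\tilde x)\|$ and $\|y-\tilde x\|$ are $O((h\sqrt n)^r)$ during the step, and
\[
\|u-\phi(y)\|\le\epsilon_n:=C_rn^{-r/4}.
\]
In particular $\|u\|\le2\sqrt n$, so the bound on $y$ persists to the next step.

Lemma \ref{Lquery} and $|\phi(s)|\le|s|$ give $\|Ju\|_\omega\le(1-\delta)(\|y\|_\omega+\epsilon_n)$. Two applications of Gronwall's lemma yield
\[
\|y(\tau)\|_\omega\le K\sqrt n\,e^{-\delta\tau}+\epsilon_n/\delta,\qquad\|x(\tau)-y(\tau)\|\le e^{K\tau}\epsilon_n .
\]
Choosing $A'$ large, and then $r$ large, we get $\|x(\tau)\|\le n^{-C_1}$. Hence $q_n\le me^{-\beta n+o(n)}$. By Step 1 the same bound holds for $\P[\rho(J)\ge1]$.

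\emph{Step 3: the number of unstable modes.} Let $\alpha>I(\sigma)$. A block row of $J^\ell$ has the same law as on a torus of side $n$. By \eqref{power} for that torus, its block norms add up to more than $1/4$ with probability at most $e^{-\beta n+o(n)}$. By Markov's inequality, with high probability $J^\ell=F+H$, where $\|F\|\le1/4$, $\|H\|\le K^\ell$ and $\operatorname{rank}H\le e^{(\alpha-\beta)n+o(n)}$. The function $\det(1-H(w-F)^{-1})$ is analytic for $|w|\ge1/2$, equals $1$ at infinity, and is bounded by $(1+4K^\ell)^{\operatorname{rank}H}$. Its zeros there are the eigenvalues of $J^\ell$. By Jensen's formula at most $C\ell\operatorname{rank}H$ of them have modulus at least $1$.

Letting $\beta\uparrow I(\sigma)$ gives all the upper bounds.
\end{proof}

\section{Extreme eigenvalues of modular matrices}

For the lower bounds we produce an outlying eigenvalue in a finite cube, and we show that it survives the coupling to the rest of the torus. The second point needs care, because $J$ is not normal and the rest of the torus contains other outliers. We prepare the construction for several eigenvalues at once, as required in section IV.

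Fix $\theta\in(\sigma,1)$. A \emph{compression} of $J$ is a matrix $\Pi J\Pi$, where $\Pi=\bigoplus_a\Pi_a$ is a deterministic orthogonal projection and each $\Pi_a$ is zero or has corank bounded independently of $n$. Given an integer $\ell_0$, call a site $a$ \emph{bad} for a matrix $Y$ if $\sum_b|(Y^{\ell_0})_{ab}|>\theta^{\ell_0}$.

\begin{lemma}\label{Lgood}
One can fix $\ell_0$ so that, for every compression $D$ and large $n$, each site is bad for $D$ with probability at most $e^{-cn}$. Moreover $n^{-1}\operatorname{tr}(D^j)_{aa}\to0$ in probability for each fixed $j\ge1$.
\end{lemma}

\begin{proof}
We use two known results. The norm of a fixed polynomial in independent normalized real Ginibre matrices converges to its norm in free circular elements \cite{Schultz}. For a homogeneous polynomial of degree $j$ without adjoints, the latter is at most $j+1$ times the Euclidean norm of the coefficients (Haagerup's inequality; see \cite{KS} for a stronger bound).

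Let $\tilde J$ be the compression obtained by replacing every nonzero $\Pi_a$ by the identity. The block $(\tilde J^j)_{ab}$ is such a homogeneous polynomial, with one monomial for each allowed lattice path. The sum of its squared coefficients is at most $\sigma^{2j}(P^j)_{ab}$. Thus, in probability,
\[
\sum_b|(\tilde J^j)_{ab}|\le(2j+1)^d(j+1)\sigma^j+o(1).
\]

Each entry of $\tilde J^j$, $j\ge1$, has second moment $O(1/n)$. Indeed, a contributing pair of paths has weight $O(n^{-j})$ and at most $j$ distinct directed edges. It has at most $j-1$ free vertices, because either two distinct endpoints are fixed or the graph contains a cycle. By rotation invariance in each module, $e^T\tilde J^jf\to0$ in probability for all deterministic unit vectors $e,f$ supported in single modules. The claim on traces follows, since $(D^j-\tilde J^j)_{aa}$ has bounded rank and, with high probability, bounded norm.

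Now write $\Pi=1-EE^T$ on the retained modules, and expand the inner projections in $D^{\ell_0}$. A term with at least two factors $EE^T$ contains some $E^T\tilde J^jE$, so its $a$-th block row tends to zero. The other $\ell_0$ terms contribute at most a polynomial in $\ell_0$ times $\sigma^{\ell_0}$. This is less than $\theta^{\ell_0}/2$ for $\ell_0$ large.

Finally, $\sum_b|(D^{\ell_0})_{ab}|$ involves boundedly many normalized Ginibre blocks. They all have norm at most $3$ with probability $1-e^{-cn}$. On that set the sum is a $Cn^{-1/2}$-Lipschitz function of the underlying standard Gaussians. Gaussian concentration for a Lipschitz extension finishes the proof.
\end{proof}

Call a nearest-neighbor block matrix $Y$ \emph{regular} if $\|Y\|\le K$ and every ball of radius $n^4$ contains at most $K$ bad sites. Sites at mutual distances larger than $2\ell_0$ are bad for $J$ independently, and $\log m=O(n)$. A union bound therefore gives, for any prescribed $\beta'$ and a large enough constant $K$,
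\begin{equation}\label{reg}
\P[J\text{ is not regular}]\le e^{-\beta'n}.
\end{equation}

\begin{lemma}\label{Ldiscs}
If $Y$ is regular, there are at most $CN$ discs of radius $N^{-5}$ such that $\|(z-Y)^{-1}\|\le e^{Cn^2}$ for all $|z|\ge(1+\theta)/2$ outside these discs.
\end{lemma}

\begin{proof}
We may assume $|z|\le2K$. Fix $\theta<\theta_1<\theta_2<(1+\theta)/2$. Write $Y^{\ell_0}=F+H$, where $H$ consists of the bad block rows, so that $\|F\|\le\theta^{\ell_0}$. For $w=z^{\ell_0}$,
\[
w-Y^{\ell_0}=\big(1-H(w-F)^{-1}\big)(w-F).
\]
On the whole region $|z|\ge\theta_1$, the matrix $W(z)=H\sum_{j<n^3}w^{-j-1}F^j$ is bounded and differs from $H(w-F)^{-1}$ by $O(e^{-cn^3})$.

Link bad sites at distance at most $\ell_0n^3$. By regularity, the resulting clusters have at most $K$ sites. The matrix $1-W$ is block triangular with respect to bad and good sites. Its diagonal part consists of the identity on the good sites and of one matrix of size at most $Kn$ for each cluster.

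The determinant $\Delta(z)$ of a cluster matrix is analytic for $|z|>\theta_1$, equals $1$ at infinity, and is bounded by $e^{Cn}$. By Jensen's formula it has $O(n)$ zeros in $|z|\ge\theta_2$. They lie in a bounded set, and we center our discs at them. Dividing $\Delta$ by the Blaschke product of its zeros in $|z|>\theta_2$ gives a zero-free function, of modulus at most $e^{Cn}$ everywhere and at least $1$ at infinity. By Harnack's inequality its modulus is at least $e^{-Cn}$ for $|z|\ge(1+\theta)/2$. Outside the discs we obtain
\[
|\Delta(z)|\ge e^{-Cn}(cN^{-5})^{Cn}\ge e^{-Cn^2}.
\]
An $s\times s$ matrix $A$ satisfies $|A^{-1}|\le|A|^{s-1}/|\det A|$. Hence $\|(1-W)^{-1}\|\le e^{Cn^2}$, and the truncation error is absorbed by a Neumann series. We conclude with $(z-Y)^{-1}=\sum_{j<\ell_0}z^{\ell_0-1-j}Y^j(w-Y^{\ell_0})^{-1}$.
\end{proof}

We now describe the rare regions, which we call droplets. Fix integers $k\ge1$ and $p\ge0$, a number $\lambda\ge1$, and vectors $v_1,w_1,\dots,v_p,w_p\in\R^k$. Take a cube $B\ni0$ and a profile $t$ that is nearly optimal for $I(\sigma/\lambda)$. Decreasing $t$ if necessary, we may assume $\sigma^2\rho(tP_B)=\lambda^2$. Let $\mu>0$ be the Perron vector of $tP_B$, with $\sum_a\mu_a=1$, and define $M$ by the second formula in
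\begin{equation}\label{Mdef}
t_a=\frac{\lambda^2\mu_a}{\sigma^2(P_B\mu)_a},\qquad M_{ab}=\frac{\lambda P_{ab}\sqrt{\mu_a\mu_b}}{(P_B\mu)_a}.
\end{equation}
The matrix $M$ is nonnegative and irreducible, and $M\sqrt\mu=\lambda\sqrt\mu$. So $\lambda$ is a simple eigenvalue, and the others have smaller real part. Define $\MM$ on $(\R^k)^B\times\R^p$, and its cost, by
\begin{align*}
\MM(z,h)&=\Big(\big((Mz)_a+1_{a=0}\textstyle\sum_iw_ih_i\big)_{a\in B},\ (v_i\cdot z_0)_{i\le p}\Big),\\
\mathcal C&=k\sum_{a\in B}\kappa(t_a)+\frac1{2\sigma^2P_{00}}\sum_{i\le p}\big(|v_i|^2+|w_i|^2\big).
\end{align*}

Call the first $p$ neurons of module $0$ \emph{hubs}, and put $R=n^3$. Consider a matrix $E$ with $k|B|+p$ orthonormal columns in $\R^N$: first $k$ columns supported in each module of $B$, then the coordinate vectors of the hubs. Set $\Pi=1-EE^T$ and $D=\Pi J\Pi$, and write $|\cdot|_\infty$ for the largest absolute entry. We say that $E$ is a \emph{$\delta$-droplet at $0$} if:
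\begin{itemize}
\item[(a)] $|E^TJE-\MM|\le\delta$, and the first $k|B|$ columns of $E$ have entries at most $\delta$ in absolute value;
\item[(b)] no site within distance $3R$ of $0$ is bad for $D$;
\item[(c)] $\sum_{0\le j<R}\big(|E^TJD^j\Pi JE|+|D^j\Pi JE|_\infty\big)\le\delta$.
\end{itemize}
These conditions involve only blocks within distance $4R$ of $0$.

\begin{lemma}\label{Lplant}
For every fixed $\delta>0$, a $\delta$-droplet at $0$ exists with probability at least $e^{-n\mathcal C-o(n)}$.
\end{lemma}

\begin{proof}
Let $J_*$ be the restriction of $J$ to the $N_*=n|B|-p$ neurons of $B$ that are not hubs. For an orthonormal $k$-frame $X$ in $\R^{N_*}$ put $U_a=X_a^TX_a$. When these matrices are invertible, form $E$ from the blocks $E_a=X_aU_a^{-1/2}$ and the hubs. Call $X$ successful if this $E$ is a $\delta$-droplet.

Invariant $k$-planes of $J_*$ are the zeros of the Gaussian section $X\mapsto(1-XX^T)J_*X$ on the Grassmannian. At a zero with $J_*X=XA$, its derivative is $\mathcal L:Z\mapsto J_\perp Z-ZA$, where $J_\perp$ is the compression of $J_*$ to $X^\perp$. By the Kac--Rice formula \cite{AW}, the expected number of invariant planes having a successful frame is at least
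\begin{equation}\label{KR}
\operatorname{Vol}(\mathrm{Gr}_{k,N_*})\ \E_X\int_{\R^{k\times k}}p_X(XA)\ \E\big[\,|\det\mathcal L|\,1_{X\text{ successful}}\ \big|\ J_*X=XA\big]\,dA .
\end{equation}
Here $X$ is Haar distributed and $p_X$ is the density of $J_*X$. Almost surely $J_*$ has simple spectrum, hence at most $N_*^k$ invariant $k$-planes. It is thus enough to bound \eqref{KR} from below. We restrict it to $|U_a-\mu_a\mathrm{Id}|\le1/n$ and $|A-\lambda\,\mathrm{Id}|\le1/n$. The volume of this set of matrices $A$ is $e^{-o(n)}$.

\emph{The exponential factors.} The Grassmannian has volume $(2\pi e/(n|B|))^{kn|B|/2}e^{o(n)}$. The family $(U_a)$ has the matrix Dirichlet law on $\sum_aU_a=\mathrm{Id}$, with density proportional to $\prod_a(\det U_a)^{n/2+O(1)}$. Since $\prod_a\det U_a\le|B|^{-k|B|}$, our restriction on $X$ has probability at least $e^{-o(n)}\prod_a(|B|\mu_a)^{kn/2}$. The rows of $J_*X$ are independent, with covariance $n^{-1}\sigma^2\sum_{b\in B}P_{ab}U_b$ in module $a$. Therefore
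\[
p_X(XA)=e^{o(n)}\prod_{a\in B}\Big(\frac{n\,e^{-t_a}}{2\pi\sigma^2(P_B\mu)_a}\Big)^{kn/2}.
\]
The product of these three factors and of $\lambda^{kn|B|}$ is at least
\[
e^{-o(n)}\prod_a(t_ae^{1-t_a})^{kn/2}=\exp\Big(-kn\sum_a\kappa(t_a)-o(n)\Big).
\]
We also require the $2kp$ entries of $E^TJE$ that link the hubs to $E_0$ to be within $1/n$ of the corresponding entries of $\MM$. They are independent $\mathcal N(0,\sigma^2P_{00}/n)$ variables, independent of $J_*$. This accounts for the second term of $\mathcal C$.

It remains to show that under all these conditions, with high probability and uniformly in $A$, the frame is successful and $|\det\mathcal L|\ge\lambda^{kn|B|}e^{-o(n)}$.

\emph{Success.} Given $X$, complete $E$ to an orthonormal basis that respects the modules. Before conditioning, $J$ has the same law in this basis as in the original one, and the conditions concern only $JE$. So $D$, $E^TJ\Pi$ and $JE$ remain independent, and the first two keep their laws. Gaussian regression gives the conditional mean of $E_a^TJ_{ab}E_b$ as
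\[
U_a^{1/2}A\Big(\sum_{b'\in B}P_{ab'}U_{b'}\Big)^{-1}P_{ab}\,U_b^{1/2}\longrightarrow M_{ab}\,\mathrm{Id}.
\]
Apart from the prescribed hub entries, all other entries of $JE$ in this basis are centered, and all variances are at most $1/n$. Hence $E^TJE\to\MM$ and $|JE|\le C$ with high probability.

Lemma \ref{Lgood} gives (b). It follows that $|D^j\Pi JE|\le C\theta^j$ for $j<R$, so that in (c) it suffices to treat each fixed $j$. The matrix $E^TJD^j\Pi JE$ tends to zero, because $E^TJ\Pi$ is an independent centered Gaussian matrix with boundedly many rows and variances at most $1/n$. Next, the joint law of $(X,J)$ is invariant under rotations of the non-hub coordinates of each module. The first $k|B|$ columns of $E$ and the columns of $D^j\Pi JE$ inherit this invariance. They have bounded norm, vanish on the hubs, and occupy boundedly many modules. Their largest entries therefore tend to zero. This proves (a) and (c).

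\emph{The determinant.} We have $|\det\mathcal L|=\prod_z|\det(z-J_\perp)|$, where $z$ runs over the $k$ eigenvalues of $A$, all of which tend to $\lambda$. Let $D_B$ be the compression of $D$ to the modules of $B$, acting on the range of $\Pi$ there. By Lemma \ref{Lgood}, with high probability $\|D_B^j\|\le C\theta^j$ for all $j$, and $\operatorname{tr}D_B^j=o(n)$ for each fixed $j\ge1$. The series for $\log\det(1-D_B/z)$ then gives $|\det(z-D_B)|=\lambda^{n|B|}e^{o(n)}$.

The Schur complement of $z-D_B$ in $z-J_\perp$ has fixed size. By the independence of $E^TJ\Pi$ again, it converges to the compression of $(\lambda-M)\otimes\mathrm{Id}$ to the orthogonal complement of $\sqrt\mu\otimes\R^k$. This limit is invertible because $\lambda$ is a simple eigenvalue of $M$.
\end{proof}

Choose $me^{-o(n)}$ sites at mutual distances larger than $10R$, or a single site if the torus is small. Droplets occur independently at these sites. By Lemma \ref{Lplant} and \eqref{reg}, the number $Q$ of chosen sites that carry a droplet satisfies
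\begin{equation}\label{many}
\begin{cases}
\P[Q\ge1,\ J\text{ regular}]\ge e^{-n(\mathcal C-\alpha)-o(n)}&\text{if }\alpha\le\mathcal C,\\
\P[Q\ge e^{n(\alpha-\mathcal C)-o(n)},\ J\text{ regular}]\to1&\text{if }\alpha>\mathcal C.
\end{cases}
\end{equation}

From now on $J$ is regular, $E$ collects the columns of one droplet at each of the $Q$ sites, and $\Pi=1-EE^T$, $D=\Pi J\Pi$. By (b), every bad site for $D$ is bad for $J$, so $D$ is regular. We measure a vector $\zeta=(\zeta^1,\dots,\zeta^Q)$ of droplet coordinates by $\max_i|\zeta^i|$. Let $\varrho(a)$ be the smaller of $R$ and the distance from $a$ to the nearest droplet site. Fix $\gamma>0$ with $\theta e^{3\gamma}<1$, and put
\[
\|x\|_{(s)}=\max_ae^{s\gamma\varrho(a)}|x_a| .
\]

The next lemma treats two operators together. In the first case $\partial=z$ is a complex number with $|z|\ge1$, and $S=1/z$. In the second case $\partial=d/dt+1$ acts on functions of $t\ge0$, $(Sf)(t)=\int_0^te^{s-t}f(s)\,ds$, and all norms include a supremum over time.

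\begin{lemma}\label{Lloc}
Suppose that $\partial-D$ has a right inverse $\tilde G$ that commutes with $\Pi$ and has norm at most $e^{Cn^2}$ for $\|\cdot\|$. Then, for large $n$, it has a right inverse $G$ that commutes with $\Pi$ and satisfies $\|Gf\|_{(2)}\le C\|f\|_{(3)}$. Moreover, if $\zeta$ is bounded by $1$ and $y=G\Pi JE\zeta$, then $|y|_\infty$ and $E^TJy$ are bounded by $C\delta$. The constants do not depend on $\delta$ or $Q$.
\end{lemma}

\begin{proof}
Split $f=f_{\rm in}+f_{\rm out}$, where $f_{\rm in}$ is the restriction of $f$ to $\{\varrho<R\}$. Define
\[
Gf=\sum_{j<R}S^{j+1}D^jf_{\rm in}+\tilde G\big(S^RD^Rf_{\rm in}+f_{\rm out}\big).
\]
Since $\partial S=1$, telescoping shows that this is a right inverse. The operator $S$ has norm at most $1$. By (b), for $j\le R$,
\[
\|D^jf_{\rm in}\|\le C\theta^j\|f\|,\qquad\|D^jf_{\rm in}\|_{(2)}\le C(\theta e^{2\gamma})^j\|f\|_{(2)} .
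\]
This bounds the sum. The argument of $\tilde G$ has norm at most $Ce^{-3\gamma R}\|f\|_{(3)}$. So the last term is at most $e^{Cn^2-\gamma R}\|f\|_{(3)}=o(1)\|f\|_{(3)}$ in the norm $\|\cdot\|_{(2)}$. For $f=\Pi JE\zeta$ we have $f_{\rm out}=0$. Different droplets contribute to the sum on disjoint, well separated sets, and (c) gives the last claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T1}]
Take $k=1$, $p=0$ and $\lambda>1$. By Lemma \ref{Lrate}, the cost $\mathcal C$ can be made arbitrarily close to $I(\sigma)$. Fix $0<\eta<\lambda-1$ such that no other eigenvalue of $M$ is within $2\eta$ of $\lambda$. Some circle with center $\lambda$ and radius in $[\eta/2,\eta]$ avoids the discs of Lemma \ref{Ldiscs} for $D$. On this circle,
\[
\det(z-J)=\det\big((z-D)|_{\operatorname{ran}\Pi}\big)\ \det\big(z-E^TJE-E^TJ(z-D)^{-1}\Pi JE\big).
\]
By (a) and Lemma \ref{Lloc}, the last matrix differs by an operator of norm at most $C\delta$ from a direct sum of $Q$ copies of $z-M$. For small $\delta$, linear interpolation between the two stays invertible, so its determinant has winding number $Q$. The first factor is a polynomial and has nonnegative winding number. Thus $J$ has at least $Q$ eigenvalues inside the circle, and $N_+\ge Q$. Now \eqref{many} gives the spectral lower bounds.

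If $N_+\ge1$, every trajectory converging to zero eventually lies in a local center-stable manifold of positive codimension \cite{Shub}. The time-one map is a diffeomorphism, so the basin of zero has Lebesgue measure zero. Hence $q_n\ge\P[N_+\ge1]$.
\end{proof}

\section{Complex dynamics below criticality}

An unstable origin does not by itself imply complex dynamics, since trajectories may settle at other equilibria. Let $h_{\rm top}$ be the topological entropy of the time-one map of \eqref{model} on a large ball $\|x\|\le r$. Such a ball is forward invariant and contains all bounded invariant sets, so $h_{\rm top}$ does not depend on $r$.

\begin{theorem}\label{T2}
Let $0<\sigma<1$, assume \eqref{regime}, and suppose that $\alpha>3I(\sigma)$. Then for every $\beta<\alpha-3I(\sigma)$,
\[
\P\big[h_{\rm top}\ge e^{\beta n}\big]\to1 .
\]
\end{theorem}

Heuristically, three marginal modes at the same place cost $3I(\sigma)$. They are spread over many neurons, each of which stays in the linear range of $\phi$. A few hubs, coupled to these modes so weakly that the extra cost is negligible, supply the nonlinearity. Each droplet then carries its own horseshoe.

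Take $k=3$ and $\lambda=1$. Let $\Phi$ apply $\phi$ to the hub coordinates and leave the other coordinates unchanged. The reduced vector field of a droplet is
\[
f(\zeta)=-\zeta+\MM\Phi(\zeta),\qquad\zeta\in(\R^3)^B\times\R^p .
\]

\begin{lemma}\label{Lhorse}
One can choose $p$ and the vectors $v_i,w_i$, with $\sum_i(|v_i|^2+|w_i|^2)$ arbitrarily small, so that $f$ has a hyperbolic periodic orbit with a transverse homoclinic orbit.
\end{lemma}

\begin{proof}
Take a smooth field $g$ on a closed ball of $\R^3$ not containing the origin, with such a pair of orbits in the interior. A suspension of Smale's horseshoe provides one. The property is open in the $C^1$ topology.

The ball is disjoint from its reflection. So $g$ extends to an odd field and can be approximated in $C^1$ by odd polynomials. All odd Taylor coefficients of $\tanh$ are nonzero. Hence each odd monomial in $z$ is a multiple of a partial derivative of $\phi(v\cdot z)$ in $v$ at $v=0$, and is a $C^1$ limit of the corresponding finite differences. We may therefore assume that $g(z)=\sum_{i\le p}\bar w_i\phi(\bar v_i\cdot z)$.

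Set $v_i=\eta\bar v_i$ and $w_i=\eta\bar w_i$. After multiplying the non-hub coordinates by $\eta$, the equation $\zeta'=f(\zeta)$ becomes
\[
z_a'=((M-1)z)_a+\eta^21_{a=0}\sum_i\bar w_i\phi(h_i),\qquad h_i'=-h_i+\bar v_i\cdot z_0 .
\]
For $\eta=0$ this system is linear. Its equilibria form the three-dimensional space $z_a=\sqrt{\mu_a/\mu_0}\,z_0$, $h_i=\bar v_i\cdot z_0$, and all transverse eigenvalues have negative real part. By Fenichel's theorem \cite{Fen}, a compact piece of this space persists for small $\eta$ as a $C^1$-close, normally attracting, locally invariant manifold.

Use as coordinate on this manifold the suitably normalized pairing of $(z_a)$ with the left Perron vector of $M$, which is positive. In this coordinate the flow is generated by $\eta^2(cg+o(1))$, with $c>0$ and an error that is small in $C^1$. So it has the required pair of orbits. Normal contraction preserves hyperbolicity and transversality in the full space.
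\end{proof}

The rest of the network acts on the droplets as a small force. Because it has unstable modes, we will select a bounded solution for it, and the force will depend on the future of the droplets as well as on their past. The next lemma shows that entropy survives such forces.

\begin{lemma}\label{Lrobust}
Let $f$ be a smooth field on $\R^r$ having a hyperbolic periodic orbit with a transverse homoclinic orbit. There are $\epsilon,h_0,K_1>0$ with the following property. Let $\mathcal K$ be the set of $K_1$-Lipschitz paths $[0,\infty)\to\R^r$ bounded by $K_1$. Let $Q\ge1$, and let $\mathcal R^i:\mathcal K^Q\to C([0,\infty),\R^r)$ be continuous for locally uniform convergence and bounded by $\epsilon$. Then, for all large $T$, the system
\[
(\zeta^i)'=f(\zeta^i)+\mathcal R^i[\zeta],\qquad1\le i\le Q,
\]
has at least $e^{Qh_0T}$ solutions in $\mathcal K^Q$ that are pairwise $\epsilon$-separated on $[0,T]$.
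\end{lemma}

\begin{proof}
By the Smale--Birkhoff theorem \cite{KH}, there is a piece of hyperplane $\Sigma$ transverse to $f$, and a return map $\Psi$ to $\Sigma$, with a compact hyperbolic set $\Gamma$ of positive entropy. The return time $\tau$ is smooth and positive near $\Gamma$. Along any forward orbit $(\xi_j)$ in $\Gamma$, the operator
\[
(\chi_j)\mapsto\big(\chi_{j+1}-\Psi'(\xi_j)\chi_j\big)
\]
on bounded sequences has a right inverse $\mathcal G$ with a uniformly exponentially decaying kernel. It is obtained by summing stable components forward and unstable components backward.

Fix one orbit in $\Gamma$ for each index $i$, which we omit from the notation, and take $\epsilon\ll\vartheta\ll1$. Given $\zeta\in\mathcal K^Q$ and vectors $\chi_j$ tangent to $\Sigma$ with $|\chi_j|\le\vartheta$, regard $\mathcal R[\zeta]$ as a known force. Put $t_0=0$. Solve the forced equation from $\xi_j+\chi_j$ at time $t_j$, until it crosses $\Sigma$ at a time $t_{j+1}=t_j+\tau(\xi_j)+O(\vartheta)$. The crossing point is
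\[
\xi_{j+1}+\Psi'(\xi_j)\chi_j+b_j,\qquad|b_j|\le C(\vartheta^2+\epsilon).
\]
Put $\tilde\chi=\mathcal Gb$, which is again bounded by $\vartheta$. Add to each arc a term linear in $t-t_j$ so that it ends at $\xi_{j+1}+\chi_{j+1}$, and let $\tilde\zeta$ be the concatenation. For $K_1$ large, $(\zeta,\chi)\mapsto(\tilde\zeta,\tilde\chi)$ is a continuous self-map of a compact convex set, with the product topology on sequences. It has a fixed point by the Schauder--Tychonoff theorem. At a fixed point $\chi_{j+1}=\Psi'(\xi_j)\chi_j+b_j$, so the linear corrections vanish and $\zeta$ solves the system.

Suppose that the $i$-th components of two such solutions, built from orbits $(\xi_j)$ and $(\xi'_j)$, stay within $\epsilon$ of each other on $[0,T]$. Let $c_1>0$ be a lower bound for the speed normal to $\Sigma$ near $\Gamma$. We claim that $|t_j-t_j'|\le\epsilon/c_1$ and $|\xi_j-\xi_j'|\le C\vartheta$ for $j\le cT$. The first inequality holds at $j=0$, and it implies the second. The two together give $|t_{j+1}-t'_{j+1}|\le C'\vartheta$. During this short interval the first path moves away from $\Sigma$ at speed at least $c_1$, and at time $t'_{j+1}$ it is within $\epsilon$ of $\Sigma$. Hence $|t_{j+1}-t'_{j+1}|\le\epsilon/c_1$, which completes the induction.

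For $\vartheta$ small, $\Gamma$ contains $e^{h_0T}$ orbits that are pairwise separated by more than $C\vartheta$ within $cT$ steps. Choosing among them independently for each $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Choose the profile, and then the hubs as in Lemma \ref{Lhorse}, so that $\mathcal C<\alpha-\max(\beta,0)$. This fixes $f$ and the constants of Lemma \ref{Lrobust}. We then take $\delta$ small, and work on the second event in \eqref{many}.

Suppose first that the line $\operatorname{Re}z=1$ avoids the discs of Lemma \ref{Ldiscs} for $D$. The resolvent is bounded by $H=e^{Cn^2}$ on this line, hence by $2H$ in a strip of half-width $1/(2H)$. Integrating around the parts of the spectrum on either side gives a two-sided Green kernel for $d/dt+1-D$, bounded by $CHe^{-|t|/(2H)}$. Convolution with this kernel, after extension by zero to $t<0$, is a right inverse of norm at most $CH^2$. So Lemma \ref{Lloc} applies.

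Let $\psi(s)=\phi(s)-s$, and let $E^\circ$ be $E$ with its hub columns replaced by zero. For $x=E\zeta+y$ with $y\in\operatorname{ran}\Pi$, put $x^\circ=E^\circ\zeta+y$. Since $x^\circ$ vanishes on the hubs, $\phi(x)=E\Phi(\zeta)+y+\psi(x^\circ)$. Equation \eqref{model} is thus equivalent to
\begin{align}
y'+y-Dy&=\Pi JE\Phi(\zeta)+\Pi J\psi(x^\circ),\label{yeq}\\
\zeta'&=f(\zeta)+(E^TJE-\MM)\Phi(\zeta)+E^TJ\big(y+\psi(x^\circ)\big),\label{zeq}
\end{align}
where $f$, $\Phi$ and $\MM$ act on each droplet separately.

Given $\zeta\in\mathcal K^Q$, put $y_0=G\Pi JE\Phi(\zeta)$. We solve \eqref{yeq} through the equation $y=y_0+G\Pi J\psi(x^\circ)$, in the ball $\|y-y_0\|_{(2)}\le\delta$ of continuous paths in $\operatorname{ran}\Pi$. In this ball, (a) and Lemma \ref{Lloc} give
\[
|x^\circ|_\infty\le C\delta,\qquad|x_a^\circ|\le Ce^{-2\gamma\varrho(a)},\qquad\text{hence}\quad|x^\circ_a|_\infty^2\le C\delta^{3/2}e^{-\gamma\varrho(a)} .
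\]
We have $|\psi(s)|\le|s|^3$ and $|\psi'(s)|\le s^2$. So $y\mapsto\psi(x^\circ)$ has size and Lipschitz constant at most $C\delta^{3/2}$, from $\|\cdot\|_{(2)}$ to $\|\cdot\|_{(3)}$. For small $\delta$ the contraction principle gives a solution $y=y[\zeta]$.

This solution depends continuously on $\zeta$ for locally uniform convergence. Indeed, each Picard iterate does, because $G$ is built from convolutions with integrable kernels, and the iterates converge uniformly.

Substitute $y[\zeta]$ in \eqref{zeq}. By (a) and Lemma \ref{Lloc}, the terms after $f(\zeta)$ are bounded by $C\delta\le\epsilon$. Lemma \ref{Lrobust} gives $e^{Qh_0T}$ uniformly bounded solutions $x=E\zeta+y[\zeta]$ of \eqref{model}, whose projections $E^Tx$ are $\epsilon$-separated on $[0,T]$. Hence $h_{\rm top}\ge Qh_0\ge e^{\beta n}$ for large $n$.

It remains to remove the assumption on the line. Let $s$ be uniform in $[1,1+N^{-2}]$ and independent of $J$. The discs have total radius $O(N^{-4})$, so the line $\operatorname{Re}z=1/s$ avoids them with conditional probability $1-O(N^{-2})$. In that case the argument applies to $sJ$. Its compression $sD$ has the required resolvent bound on $\operatorname{Re}z=1$, and the estimates drawn from (a), (b) and (c) are unchanged up to constants, because $s^{R+2}\to1$. Finally, $J$ has $O(nN)$ nonzero entries, so the relative entropy of the law of $sJ$ with respect to that of $J$ is $O(nN\cdot N^{-4})$. Their total variation distance tends to zero, and the conclusion holds for $J$.
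\end{proof}

\section{Optimal droplet size and critical dimension}

Theorems \ref{T1} and \ref{T2} reduce the existence of a subcritical active phase to the behavior of $I$ near $\sigma=1$. For $d\le3$ let
\[
S_d=\inf_{0\ne F\in H^1(\R^d)}\frac{\big(\int F^2+|\nabla F|^2\big)^2}{\int F^4},
\]
which is positive by the Sobolev inequality.

\begin{theorem}\label{T3}
If $d\le3$, then as $\sigma\to1^-$,
\[
I(\sigma)\sim\tfrac14S_d\,\nu^{d/2}\,(1-\sigma^2)^{2-d/2}.
\]
If $d\ge4$, then $\alpha_*:=\lim_{\sigma\to1^-}I(\sigma)$ is positive.
\end{theorem}

Heuristically, this is again a competition between sizes, as in \cite{WG}. Put $\varepsilon=1-\sigma^2$. A droplet of radius $\xi$ loses activity through its boundary, and needs an excess variance of order $\varepsilon+\nu/\xi^2$. Its cost is of order $\xi^d(\varepsilon+\nu/\xi^2)^2$. For $d<4$ the minimum is at the intermediate size $\xi\asymp\sqrt{\nu/\varepsilon}$. For $d\ge4$ no size makes the cost small.

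\begin{proof}
Write $|\cdot|_s$ for $\ell^s$ and $L^s$ norms. By \eqref{schr}, the bound $\tilde\kappa(V)\ge V^2/4$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
I(\sigma)\ge\frac14\inf_g\frac{H_\sigma(g)^2}{|g|_4^4}.
\end{equation}
For $d\ge4$, the discrete Sobolev inequality gives $|g|_4\le|g|_{2d/(d-2)}\le C|\nabla g|$. Hence $I(\sigma)\ge c\sigma^4\nu^2$.

Let $d\le3$, and let $F$ be the multilinear interpolation of $g$. By convexity, $\int F^2\le|g|^2$ and $\int|\nabla F|^2\le|\nabla g|^2$. Comparison with the piecewise constant extension gives $|g|_4\le|F|_4+C|\nabla g|$. After rescaling the definition of $S_d$, we find for $\sigma\ge1/2$
\[
|g|_4\le H_\sigma(g)^{1/2}\Big[\big(S_d(\sigma^2\nu)^{d/2}\varepsilon^{2-d/2}\big)^{-1/4}+C\Big].
\]
The first term in the bracket diverges as $\varepsilon\to0$, so \eqref{CS} gives the lower bound.

For the upper bound, take a smooth compactly supported $F\ge0$ that is nearly optimal for $S_d$. Put $\xi=\sqrt{\nu/\varepsilon}$, $g_a=F(a/\xi)$ and $V_a=g_a^2H_\sigma(g)/|g|_4^4$. Then \eqref{schr} holds with equality. Riemann sums give
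\[
H_\sigma(g)\sim\varepsilon\xi^d\int(F^2+|\nabla F|^2),\qquad|g|_4^4\sim\xi^d\int F^4 .
\]
Thus $V=O(\varepsilon)$, and $\sum_a\tilde\kappa(V_a)\sim H_\sigma(g)^2/(4|g|_4^4)$. This gives the matching upper bound.
\end{proof}

\section{Discussion}

Define $\sigma_c(\alpha)=\sup\{\sigma\in(0,1):I(\sigma)>\alpha\}$. In the regime \eqref{regime}, with high probability a Gaussian initial state converges to zero if $\sigma<\sigma_c(\alpha)$, and fails to do so if $\sigma_c(\alpha)<\sigma<1$. The flow has positive topological entropy if $\sigma_c(\alpha/3)<\sigma<1$. For $d\le3$ both intervals are nonempty for every $\alpha>0$, and
\[
1-\sigma_c(\alpha)^2\sim\Big(\frac{4\alpha}{S_d\,\nu^{d/2}}\Big)^{2/(4-d)}\qquad(\alpha\to0).
\]
For $d\ge4$ we have $\sigma_c(\alpha)=1$ exactly when $\alpha\le\alpha_*$.

These statements make the closing suggestion of \cite{WG} quantitative. For $N$ neurons, the module size that separates silence from activity is $(\log N)/I(\sigma)$. Smaller modules of logarithmic size give $N^{1-I(\sigma)/\alpha+o(1)}$ unstable modes. This is a vanishing fraction of all modes, with an exponent that varies continuously with the disorder, as one expects in a Griffiths phase.

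There is also a consequence for random matrices. The law of $J/\sigma$ does not depend on $\sigma$. So when $\sigma_c(\alpha)<1$, estimate \eqref{power} and Theorem \ref{T1} show that the spectral radius of $J$ and the largest real part of its eigenvalues both converge in probability to $\sigma/\sigma_c(\alpha)$. For comparison, the general Gaussian tail bound of \cite{Han} has, in our setting, the exponent $\kappa(\sigma^{-2})/\max_{a,b}P_{ab}$ in place of $I(\sigma)$. That exponent is of order $(1-\sigma)^2$ in every dimension.

Several questions remain open. Theorem \ref{T1} concerns an initial condition drawn independently of $J$, and does not exclude other attractors with very small basins. Activity in that theorem means failure to converge to zero, which includes convergence to another equilibrium. Theorem \ref{T2} does not show that a typical trajectory has a positive Lyapunov exponent, and we do not claim that its factor $3$ is optimal. Finally, our proofs use Gaussian weights and $\alpha<\infty$. Other weight distributions, and modules of fixed size on an infinite lattice, need further arguments.

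\end{document}
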